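# Minimax drift estimation for the Ornstein–Uhlenbeck process driven by an unknown mixture of fractional Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for the drift of the stationary process
$$dX_t=-\alpha X_t\,dt+dM_t,$$
when $M$ is an unknown superposition of arbitrarily many independent fractional Brownian motions whose Hurst indices lie in an interval of length $d$. The process is observed $n$ times with mesh $\Delta_n=n^{-\kappa}$, and $T_n=n\Delta_n$. The minimax mean squared error has order $(\log T_n)^{2d}/T_n$ for $\kappa<\kappa_*$ and order $1/T_n$ for $\kappa>\kappa_*$. The threshold is $\kappa_*=1$ if $d\ge1/4$. If $d<1/4$, it is $\kappa_*=1/(1+K-E)$, where $K$ and $E$ are the complete elliptic integrals of modulus $1-4d$. We also show that the drift information left after projecting out $k$ supercritical fractional components, with largest index $H$, has exact order $k^{1-2H}$.

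## 1. Introduction

We study the stationary solution of
$$dX_t=-\alpha X_t\,dt+dM_t^\mu,\qquad \mathbb E(M_t^\mu)^2=\int|t|^{2H}\mu(dH).$$
Here $M^\mu$ is a centered Gaussian process with stationary increments, and $\mu$ is a finite measure on $[H_-,H_+]\subset(0,1)$. Both $\alpha$ and $\mu$ are unknown. The data are
$$X^{(n)}=(X_{\Delta_n},\dots,X_{n\Delta_n})^\top,\qquad \Delta_n=n^{-\kappa},\quad 0<\kappa<1,\qquad T_n=n\Delta_n .$$
A discrete $\mu$ gives $M^\mu=\sum_j\sigma_jB^{H_j}$ with independent fractional Brownian motions. The choice $M^\mu=W+\sigma B^H$ is the mixed fractional Ornstein–Uhlenbeck (mfOU) model.

Three lines of work are relevant. The first concerns the noise. Cheridito [6] found the threshold $H=3/4$ for the equivalence of $W+\sigma B^H$ with Brownian motion. Van Zanten [15] showed that, for two general indices, the threshold is a gap of $1/4$. Maleki Almani and Sottinen [10] constructed infinite superpositions and their Ornstein–Uhlenbeck processes.

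The second concerns inference. Chigansky and Kleptsyna [7] treated the mfOU drift with known noise. The closest work is that of Cai, Shang and Zhang [5], who study local asymptotic normality in $(\sigma,H,\alpha)$ under the present sampling scheme. For $H>3/4$ they project the drift score off the two noise scores, which reduces its information from $1/(2\alpha)$ to a positive Schur complement $I_{\alpha\alpha}^\perp$. For $1/2<H<3/4$ and $H<1/2$ they find no reduction, and [4] finds none at $H=3/4$. Finite superpositions are estimated in [11] for the Ornstein–Uhlenbeck equation, in [12] without drift, and in [1] with a linear trend. In these works the number of components is fixed. We know of no rate for $\alpha$ when that number is unrestricted.

The third concerns method. Complex analysis is used to obtain minimax rates for functionals of mixtures in [13], and to quantify extrapolation from noisy data in [2, 3]. We also borrow three classical devices: Carleman's idea of recovering an analytic function by means of a damping factor, the Müntz–Szász distance formula, and Hörmander's estimate for $\bar\partial$.

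Our question is what remains of the drift when the projection in [5] is continued through more and more components. Can fractional noise imitate mean reversion? We show that the information tends to zero, and that the drift can nevertheless be estimated with only a logarithmic loss. We also find the meshes for which this loss disappears.

The reason the drift survives is that the spectral density has a pole at $i\alpha$ which no mixture can cancel. Locating the pole is a problem of analytic continuation in the logarithm of the frequency.

**Notation.** We write $T=T_n$, $\Delta=\Delta_n$ and $\ell=\log(1/\Delta)$. Thus
$$T^{-1/2}=\Delta^{\gamma_\kappa},\qquad \gamma_\kappa=\frac{1-\kappa}{2\kappa}.$$
Positive constants $c,C$ may change from line to line. They are uniform over the parameter set and do not depend on $n$ or $k$. Estimates involving $n$ are asserted for large $n$. The total variation of a measure is $\|\nu\|$, and $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$. Functions of a positive frequency are extended evenly to $\mathbb R$.

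Section 2 states the results, and Section 3 collects three tools. Section 4 analyzes the projected information. Section 5 constructs the estimators, and Section 6 proves the matching lower bounds.

## 2. Main Results

The covariance of $X$ is $\mathbb EX_0X_t=\frac1{2\pi}\int_{\mathbb R} e^{itu}f(u)\,du$, where
$$f(u)=\frac{N(u)}{\alpha^2+u^2},\qquad N(u)=\int C(H)u^{1-2H}\mu(dH),\qquad C(H)=\Gamma(2H+1)\sin\pi H .$$
Fix $A>1$ and $0<H_-<H_+<1$, and put $d=H_+-H_-$. Let $\Theta$ consist of all $(\alpha,\mu)$ for which $\alpha$ and the total mass of $\mu$ lie in $[1/A,A]$. Define
$$\mathcal R_n=\inf_{\hat\alpha}\sup_{\Theta}\mathbb E\big(\hat\alpha(X^{(n)})-\alpha\big)^2 .$$
Let $K(\cdot)$ and $E(\cdot)$ be the complete elliptic integrals of the first and second kind, as functions of the modulus. Set
$$\kappa_*=\begin{cases}\dfrac1{1+K(1-4d)-E(1-4d)},&d<1/4,\\[3mm] 1,&d\ge1/4.\end{cases}$$

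**Theorem 2.1.** *Let $0<\kappa<1$. Then*
$$\mathcal R_n\asymp\frac{(\log T_n)^{2d}}{T_n}\quad\text{if }\kappa<\kappa_*,\qquad\qquad \mathcal R_n\asymp\frac1{T_n}\quad\text{if }\kappa>\kappa_* .$$

For $M^\mu=W+\sum_{j\le k}\sigma_jB^{H_j}$ with all $\sigma_j>0$, put
$$I_k^\perp=\frac1{2\pi}\inf_{x,y\in\mathbb R^k}\int_0^\infty\Big(\frac{2\alpha}{\alpha^2+u^2}-\frac1{N(u)}\sum_{j=1}^k(x_j+y_j\log u)u^{1-2H_j}\Big)^2du .$$
This is the Schur complement for $\alpha$ in Whittle's information matrix $\frac1{4\pi}\int_{\mathbb R}\nabla\log f\,(\nabla\log f)^\top du$, with all $\sigma_j$ and $H_j$ unknown. For $k=1$ it is the constant $I_{\alpha\alpha}^\perp$ of [5].

**Theorem 2.2.** *Let $H_-=1/2$ and fix $3/4<H_0<H_+$. Suppose that $(\alpha,\mu)\in\Theta$ has the above form, with $H_0\le H_1<\dots<H_k=H_+$ and $\sigma_k^2\ge1/A$. Then*
$$c\,k^{1-2H_+}\le I_k^\perp\le C\,k^{1-2H_+},$$
*where $c$ and $C$ depend only on $A$, $H_0$ and $H_+$.*

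**Remark 2.3.** The loss occurs arbitrarily close to each mfOU model with $H>3/4$. Take $[H_-,H_+]=[1/2,H]$. The two hypotheses of Section 6 then add to $W+\sigma B^H$ only $O(\log T)$ components, with indices in $(3/4,H)$ and total variance tending to zero. They force a squared error of order $(\log T)^{2H-1}/T$, even if the whole path on $[0,T]$ is observed.

**Remark 2.4.** Below $3/4$, the absence of loss in [5] holds for every $\kappa$. For unrestricted mixtures it requires a fine mesh. The Hurst range $[0.5,0.6]$ gives $\kappa_*\approx0.75$, and $[0.5,0.7]$ gives $\kappa_*\approx0.97$.

### 2.1 The basic profiles

Put $\rho_\pm=2H_\pm-1\in(-1,1)$ and $\delta=\rho_+-\rho_-=2d$. Then $N(u)=\int u^{-\rho}m(d\rho)$, where $m$ is a measure on $[\rho_-,\rho_+]$ with mass between $c$ and $C$. The function $N(e^z)$ is entire. With $\log(i\alpha)=\log\alpha+i\pi/2$, we have
$$|N(e^z)|\le Ce^{|\operatorname{Re}z|},\qquad \operatorname{Re}N(i\alpha)=\int\alpha^{-\rho}\cos\frac{\pi\rho}2\,m(d\rho)\ge c. \tag{2.1}$$
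Define
$$\bar N(u)=u^{-\rho_-}+u^{-\rho_+},\qquad \bar f=\frac{\bar N}{1+u^2},\qquad e_s(u)=\frac{u^{-s}}{1+u^{-\delta}},\qquad q=\frac f{\bar N}.$$
We have $f+u^2|f''|\le C\bar f$. For $s\in[0,\delta]$, the function $e_s=u^{-\rho_--s}/\bar N$ takes values in $[0,1]$ and is the profile of a component of index $H_-+s/2$. The function $q$ is the profile of the drift. For complex $s$, the function $e_s$ belongs to $L^2(0,\infty)$ exactly when $s$ lies in the strip
$$\mathcal S=\{1/2<\operatorname{Re}s<1/2+\delta\}.$$
This strip meets $[0,\delta]$ if and only if $d>1/4$.

## 3. Preliminaries: two Gaussian bounds and a potential

### 3.1 The tapered periodogram

Sampling replaces $f$ by its periodization $f_\Delta=f+r_\Delta$, where
$$r_\Delta(u)=\sum_{j\ge1}\big[f(2\pi j/\Delta+u)+f(2\pi j/\Delta-u)\big].$$
The function $r_\Delta$ extends to an even analytic function on the disc $|u|\le\pi/\Delta$, bounded there by $C\Delta^{2+\rho_-}$. Hence, for each fixed $J$,
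$$r_\Delta(u)=\sum_{j<J}r_{j,n}(u\Delta)^{2j}+O\big((u\Delta)^{2J}\big),\qquad |r_{j,n}|\le C,\quad |u|\le1/\Delta. \tag{3.1}$$
Fix a real nonzero $h\in C_c^\infty(0,1)$, and let
$$P_n(u)=|\xi_n(u)|^2,\qquad \xi_n(u)=\Big(\frac{\Delta}{\sum_jh(j/n)^2}\Big)^{1/2}\sum_{j=1}^nh(j/n)X_{j\Delta}e^{-ij\Delta u}.$$

**Lemma 3.1.** *For $u,u'\in[\max(T^{-1/2},\Delta),\,1/\Delta]$,*
$$|\mathbb EP_n(u)-f_\Delta(u)|\le\frac{C\bar f(u)}{(Tu)^2},\qquad |\operatorname{Cov}(P_n(u),P_n(u'))|\le\frac{C\bar f(u)\bar f(u')}{(1+T|u-u'|)^2}.$$

*Proof.* We have $\mathbb EP_n(u)=\int_{-\pi/\Delta}^{\pi/\Delta}F(w)f_\Delta(u+w)\,dw$, where
$$F(w)=\frac{\Delta\,|\sum_jh(j/n)e^{ij\Delta w}|^2}{2\pi\sum_jh(j/n)^2}.$$
This kernel is even and has mass one on a period. Repeated summation by parts gives $F(w)\le CT(1+T|w|)^{-12}$ for $|w|\le\pi/\Delta$. Put $F_1(w)=T(1+T|w|)^{-5}$.

On the stated range, $\Delta^{2+\rho_-}\le C\bar f(u)$ and $T\le C(Tu)^3\bar f(u)$. The first inequality and Cauchy's estimate for $r_\Delta''$ give
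$$f_\Delta(u+w)+u^2|f_\Delta''(u+w)|\le C\bar f(u),\qquad |w|\le u/2 .$$
The second inequality and $\int f\le C$ give
$$\int_{u/2<|w|\le\pi/\Delta}F_1(w)\big[f_\Delta(u+w)+f_\Delta(u)\big]dw\le C\bar f(u)(Tu)^{-2}.$$
A second-order Taylor expansion on $|w|\le u/2$, whose linear term integrates to zero, now proves the bias bound.

The same two displays show that $\int_{-\pi/\Delta}^{\pi/\Delta}F_1(w)f_\Delta(u+w)\,dw\le C\bar f(u)$. Also
$$\sqrt{F(w)F(w+u\mp u')}\le C(1+T|u-u'|)^{-1}F_1(w).$$
It follows that $|\mathbb E\xi_n(u)\overline{\xi_n(\pm u')}|\le C\bar f(u)/(1+T|u-u'|)$. By symmetry, this also holds with $\bar f(u')$ in place of $\bar f(u)$. By Wick's formula, the covariance is the sum of the squares of these two moduli. ∎

### 3.2 A Frobenius bound

For distinct times $t_1,\dots,t_n\in[0,T]$ and a real even integrable $g$, put
$$\Sigma[g]=\Big(\frac1{2\pi}\int_{\mathbb R} e^{i(t_j-t_l)u}g(u)\,du\Big)_{j,l},\qquad \|g\|_\Sigma=\big\|\Sigma[\bar f]^{-1/2}\Sigma[g]\Sigma[\bar f]^{-1/2}\big\|_{\mathrm F}.$$
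In later sections $t_j=j\Delta$, unless stated otherwise.

**Lemma 3.2.** *For $T\ge1$ and any choice of times, $\|g\bar f\|_\Sigma\le C\sqrt T\|g\|_2+C\|g\|_\infty$.*

*Proof.* Let $(p_j)$ be an orthonormal basis of the span of the functions $e^{it_ju}$ in $L^2(\bar f\,du/2\pi)$, and let $\mathcal K=\sum_j|p_j|^2$. The whitened matrix represents the compression of multiplication by $g$ to this span. Therefore $\|g\bar f\|_\Sigma^2\le\int g^2\mathcal K\bar f$.

Choose a Schwartz function $\vartheta$ whose Fourier transform equals one on $[0,1]$. Every $p$ in the span satisfies $p=p*T\vartheta(T\cdot)$. Since $\mathcal K(u)$ is the supremum of $|p(u)|^2$ over unit vectors $p$, the Cauchy–Schwarz inequality gives
$$\mathcal K(u)\le CT^2\int_{\mathbb R}(1+T|u-v|)^{-6}\bar f(v)^{-1}dv .$$
Let $u_*=\max(|u|,1/T)$. The derivative of $\log(1/\bar f)$ with respect to $\log v$ lies in $[\rho_-,3]$. For $|v|\ge u_*/2$ this gives $\bar f(u_*)/\bar f(v)\le C(1+T|u-v|)^3$. For $|v|<u_*/2$ it gives $\bar f(u_*)/\bar f(v)\le(|v|/u_*)^{\rho_-}$, and there $1+T|u-v|\ge Tu_*/2$. As $\rho_->-1$, we obtain $\mathcal K(u)\le CT/\bar f(u_*)$.

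Thus $\mathcal K\bar f\le CT$ for $|u|\ge1/T$. Moreover $\int_{|u|\le1/T}\mathcal K\bar f\le C$, because $\bar f\asymp|u|^{-\rho_+}$ on $[-1,1]$ and $\rho_+<1$. ∎

### 3.3 The potential that determines the threshold

Suppose $d\le1/4$, and let $a=1/2-\delta$. The substitution $t=1/2-s$ sends $[0,\delta]$ to the slit $[a,1/2]$, and it sends $\mathcal S$ into the left half-plane. Put
$$Q(t)=\frac{t^2}{\sqrt{(t^2-a^2)(t^2-1/4)}},\qquad \gamma=\int_0^a\frac{x^2\,dx}{\sqrt{(a^2-x^2)(1/4-x^2)}}=\frac{K(2a)-E(2a)}2 .$$
The branch of $Q$ is analytic off $\pm[a,1/2]$ and tends to one at infinity. The last identity follows by substituting $x=a\sin\theta$. Since $2a=1-4d$,
$$\kappa-\kappa_*\ \text{ has the same sign as }\ \gamma-\gamma_\kappa . \tag{3.2}$$
Define $v(t)=\operatorname{Re}\int_0^tQ$ for $\operatorname{Re}t>0$, and $v(t)=0$ otherwise.

**Lemma 3.3.** *The function $v$ is single-valued and continuous. It is harmonic in the slit right half-plane and equals $-\gamma$ on $[a,1/2]$. Moreover,*
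$$v(t)\le(\operatorname{Re}t)_+,\qquad v(t)=(\operatorname{Re}t)_++O(1/|t|)\ \text{ at }\infty,\qquad v(t)=O(|t|^2)\ \text{ at }0 .$$
*If $a>0$, then $v$ is subharmonic on $\mathbb C$, and $v(t)\ge-C(\operatorname{Re}t)^2$ for $0\le\operatorname{Re}t\le a/2$.*

*Proof.* The form $Q\,dt$ is purely imaginary on the imaginary axis and on both sides of the slit, and its singularities are integrable. Also $Q<0$ on $(0,a)$. This proves single-valuedness and continuity, and gives the boundary values. The two expansions follow from $Q=1+O(t^{-2})$ at infinity and $Q=O(|t|)$ at zero. The maximum principle then gives $-\gamma\le v\le(\operatorname{Re}t)_+$.

Let $a>0$. On the slit, $v$ attains its global minimum, so the sub-mean inequality holds there. Across the imaginary axis, its normal derivative jumps by $Q(iy)\ge0$. Hence $v$ is subharmonic. The last bound follows from $Q(iy)\ge0$ and the boundedness of $Q'$ on $|\operatorname{Re}t|\le a/2$. ∎

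## 4. Analysis of the drift profile

### 4.1 Approximation by fractional profiles

We first measure how well $k$ components can imitate a change of drift. The bound on the coefficients will be needed in Section 6.

**Lemma 4.1.** *Let $S\subset(1/2,1/2+\delta)$ be a compact interval of positive length, and let $s_1,\dots,s_k\in S$ be distinct. There are real numbers $c_j$ such that*
$$\Big\|q-\sum_jc_je_{s_j}\Big\|_2\le Ck^{-\delta/2}.$$
*If the $s_j$ form the uniform grid of $S$, one can also ensure that $\sum_j|c_j|\le e^{Ck}$. The constants may depend on $S$.*

*Proof.* Give $L^2(0,\infty)$ the equivalent norm with weight $(1+u^{-\delta})^2/(1+u^{-2\delta})$. For $s,s'\in\mathcal S$,
$$\langle e_s,e_{s'}\rangle=\frac{\pi}{2\delta\sin\big(\pi(s+\bar s'-1)/2\delta\big)}=\frac{i\pi}\delta\,\frac{\lambda(s)^{1/2}\overline{\lambda(s')^{1/2}}}{\lambda(s)-\overline{\lambda(s')}},\qquad \lambda(s)=e^{i\pi(s-1/2)/\delta}.$$
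Let $\lambda_j=\lambda(s_j)$ and $\mathcal V=\operatorname{span}\{e_{s_j}\}$. A squared distance is a ratio of Gram determinants, so Cauchy's determinant gives the Müntz–Szász formula
$$\operatorname{dist}(e_s,\mathcal V)=\|e_s\|\prod_{j=1}^k\frac{|\lambda(s)-\lambda_j|}{|\lambda(s)-\bar\lambda_j|}. \tag{4.1}$$
The square of the $j$th factor is $1-4\operatorname{Im}\lambda(s)\operatorname{Im}\lambda_j/|\lambda(s)-\bar\lambda_j|^2$. Hence, on any closed substrip of $\mathcal S$,
$$\operatorname{dist}(e_s,\mathcal V)\le C\exp\big(-cke^{-\pi|\operatorname{Im}s|/\delta}\big).$$
For $0<x<2$, Mellin inversion gives
$$\frac{e_r(u)}{\alpha^2+u^2}=\frac14\int_{\mathbb R}\frac{\alpha^{z-2}}{\sin(\pi z/2)}\,e_{r+z}(u)\,d\tau,\qquad z=x+i\tau. \tag{4.2}$$
For $r\in[0,\delta]$ choose $x=1/2+\delta/8-r/4\in[1/4,3/4]$. Then $r+z$ stays in a fixed closed substrip of $\mathcal S$. The function $q$ is the integral of (4.2), with $r=\rho-\rho_-$, against $m$. Minkowski's inequality yields
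$$\operatorname{dist}(q,\mathcal V)\le C\int_{\mathbb R}e^{-\pi|\tau|/2}\exp\big(-cke^{-\pi|\tau|/\delta}\big)d\tau\le C\int_0^1y^{\delta/2-1}e^{-cky}dy\le Ck^{-\delta/2}.$$

Let $\sum_jc_je_{s_j}$ be the orthogonal projection of $q$. For the uniform grid, (4.1) shows that the distance from $e_{s_j}$ to the span of the other profiles is at least
$$c^k(j-1)!\,(k-j)!/k^{k-1}\ge e^{-Ck}.$$
The product of this distance and $|c_j|$ is at most $\|q\|\le C$. ∎

### 4.2 Proof of Theorem 2.2

Here $\rho_-=0$, $\delta=2H_+-1<1$ and $N\asymp\bar N$. With $s_j=2H_j-1$, it follows that
$$I_k^\perp\asymp\operatorname{dist}\big(q,\operatorname{span}\{e_{s_j},\partial_se_{s_j}\}\big)^2 .$$
Lemma 4.1 gives the upper bound.

For the lower bound, put $s_c=(1+\delta)/2$. For $\omega>0$, define
$$\Pi(s)=\prod_{j=1}^k\frac{1-\lambda(s)/\lambda_j}{1-\lambda(s)/\bar\lambda_j},\qquad \Psi(s)=\Pi(s)^2(i\alpha)^{-(s-i\omega)}e^{(s-s_c-i\omega)^2}.$$
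On $\overline{\mathcal S}$, each factor of $\Pi$ has modulus at most one and differs from one by at most $2|\lambda(s)|$. Writing $\tau=\operatorname{Im}s$, we obtain
$$|\Pi^2-1|\le4ke^{-\pi\tau/\delta},\qquad |\Psi|\le Ce^{\pi(\tau-\omega)/2-(\tau-\omega)^2}.$$
By Mellin inversion, $\Psi(s)=\int_0^\infty\psi(u)u^{-s}du$. Plancherel's identity on the two edges of $\mathcal S$ gives $\int|\psi|^2(1+u^{-2\delta})\,du\le C$. Thus the functional $\Lambda g=\int\psi(1+u^{-\delta})g\,du$ has norm at most $C$ on $L^2(0,\infty)$, and $\Lambda e_s=\Psi(s)$. In particular, $\Lambda$ annihilates every $e_{s_j}$ and $\partial_se_{s_j}$.

Apply (4.2) with $x=s_c-r$, and use $1/\sin(\pi z/2)=-2ie^{i\pi z/2}+O(e^{-3\pi\tau/2})$, which holds for all real $\tau$. This gives
$$\Lambda q=-\frac{iN(i\alpha)}{2\alpha^2}(i\alpha)^{i\omega}\Big(\sqrt\pi+O(ke^{-\pi\omega/\delta})\Big)+O(e^{-3\pi\omega/2}).$$
Take $\omega=(\delta/\pi)\log k+C_0$ with $C_0$ large. By (2.1), $|\Lambda q|\ge ce^{-\pi\omega/2}\ge ck^{-\delta/2}$. ∎

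## 5. The upper bounds via contour integrals

### 5.1 A ratio estimator

Since $(\alpha^2+u^2)f=N$, a weight that annihilates all admissible powers of $u$ produces a linear equation for $\alpha^2$. For a compactly supported complex function $\phi$, put
$$\Phi(\rho)=\int\phi(x)e^{-\rho x}dx,\qquad \|\phi\|_w^2=\int|\phi(x)|^2\bar N(e^x)^2e^{-x}dx,$$
$$U_j=\int\phi(x)e^{2jx}P_n(e^x)\,dx,\qquad j=0,1.$$
Let $\hat\alpha^2$ be the point of $[A^{-2},A^2]$ nearest to $-\operatorname{Re}(U_1/U_0)$. If $U_0=0$, set $\hat\alpha=1$.

**Lemma 5.1.** *Fix $\varepsilon\in(0,1)$ and an integer $J$ with $2\varepsilon J\ge4+\gamma_\kappa$. Suppose that $\phi=\phi_n$ satisfies:*

1. *$\|\phi\|_w\le C$, and $\max(T^{-1/2},\Delta)\le e^x\le\Delta^{\varepsilon-1}$ on the support of $\phi$;*
2. *$|\Phi(\rho)|\le CT^{-1/2}$ for $\rho\in[\rho_-,\rho_+]\cup\{0,-2,\dots,-2J\}$;*
3. *$|\int\phi(x)f(e^x)\,dx|\ge b_n>0$ throughout $\Theta$.*

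*Then $\sup_\Theta\mathbb E(\hat\alpha-\alpha)^2\le C/(Tb_n^2)$.*

*Proof.* Put $u_j=\int\phi(x)e^{2jx}f(e^x)\,dx$. Lemma 3.1 and Young's inequality give $\operatorname{Var}U_j\le C\|\phi\|_w^2/T$. Replacing $\mathbb EP_n$ by $f_\Delta$ changes $\mathbb EU_j$ by at most
$$CT^{-2}\|\phi\|_w\Big(\int_{T^{-1/2}}^\infty u^{-4}du\Big)^{1/2}\le CT^{-5/4}.$$
By condition 2, the polynomial part of (3.1) contributes $O(T^{-1/2})$. The remainder in (3.1) contributes at most
$$C\Delta^{2\varepsilon J}\|\phi\|_w\Big(\int_\Delta^{1/\Delta}\bar f^{-2}du\Big)^{1/2}\le C\Delta^{2\varepsilon J-4}\le CT^{-1/2}.$$
Hence $\mathbb E|U_j-u_j|^2\le C/T$.

Next, $\alpha^2u_0+u_1=\int\Phi\,dm=O(T^{-1/2})$, so $\mathbb E|\alpha^2U_0+U_1|^2\le C/T$. On the event $|U_0|\ge b_n/2$ we have $|\hat\alpha^2-\alpha^2|\le2|\alpha^2U_0+U_1|/b_n$. The complementary event has probability at most $C/(Tb_n^2)$, and the loss is bounded. ∎

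### 5.2 An explicit weight for every mesh

**Proposition 5.2.** *For every $\kappa\in(0,1)$, $\mathcal R_n\le C(\log T)^\delta/T$.*

*Proof.* Take $\varepsilon=1/2$ and $J$ as in Lemma 5.1. Put
$$L=\tfrac12\min(\log T,\ell)\asymp\log T,\qquad p=\tfrac12(1+\rho_-+\rho_+).$$
For a large constant $D$, define
$$\mathcal E(z)=\frac{\Gamma(\frac12-\frac{i\delta z}\pi)\,L^{i\delta z/\pi}}{z+i}\exp\Big(pz+2iDz-\frac{Dz^2}L\Big),\qquad \phi=\mathcal E\,\mathbf 1_{[-L,L]}.$$
For real $x$,
$$|\Gamma(\tfrac12-\tfrac{i\delta x}\pi)|^2=\frac{\pi}{\cosh\delta x},\qquad \bar N(e^x)^2e^{-x}\le4e^{-2px}\cosh\delta x.$$
Thus $\|\phi\|_w^2\le4\pi^2$, and condition 1 holds.

Let $z=x+iy$ with $0\le y\le L$, and put $r=\delta y/\pi$. For large $n$ we have $1/2+r\le L$. The inequality $\Gamma'/\Gamma\le\log$ gives $\Gamma(\frac12+r)\le\sqrt\pi(\frac12+r)^r$, and therefore
$$|\mathcal E(z)|\le\sqrt\pi\Big(\frac{1/2+r}L\Big)^re^{px-Dx^2/L-Dy}. \tag{5.1}$$
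Consider the rectangle with base $[-L,L]$ and height $Y=\pi\lfloor L/\pi\rfloor$. On its three other sides, $|\mathcal E|\le Ce^{(2-D)L}$. Fix $D$ so large that $Le^{(2J+2-D)L}\le T^{-1/2}$ for large $n$. Cauchy's theorem, applied to $\mathcal E(z)e^{-\rho z}$, then proves condition 2.

On the same three sides $|\alpha^2+e^{2z}|\ge c$. The poles of $f(e^z)$ inside the rectangle are among the points $z_j=\log\alpha+i\pi(j+\frac12)$. By (2.1) and the residue theorem,
$$\int\phi(x)f(e^x)\,dx=-\frac{\pi i}{\alpha^2}\sum_{0\le j<Y/\pi}\mathcal E(z_j)N(e^{z_j})+O(T^{-1/2}).$$
The definition of $\mathcal E$ and (2.1) show that the term $j=0$ has modulus at least $cL^{-\delta/2}$. For $j\ge1$ we have $r\ge3\delta/2$, so (5.1) bounds the remaining terms by
$$CL^{-3\delta/2}\sum_{j\ge1}(j+1)^3e^{-\pi Dj}\le CL^{-3\delta/2}.$$
Condition 3 therefore holds with $b_n=cL^{-\delta/2}$. ∎

### 5.3 Removing the logarithm above the threshold

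We use the following case of [9, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial w=g$ has a solution with
$$\int|w|^2e^{-\varphi}(1+|t|^2)^{-2}\le\int|g|^2e^{-\varphi}. \tag{5.2}$$
Both integrals are with respect to area.

**Proposition 5.3.** *If $\kappa>\kappa_*$, then $\mathcal R_n\le C/T$.*

*Proof.* Here $a>0$, and $\gamma>\gamma_\kappa$ by (3.2). Choose $\varepsilon\in(0,1/3)$ so small that the subharmonic function
$$v_\varepsilon(t)=(1-3\varepsilon)v(t)+\varepsilon(\operatorname{Re}t)_+\le(1-2\varepsilon)(\operatorname{Re}t)_+$$
is strictly less than $-\gamma_\kappa$ on a neighborhood of $[a,1/2]$. Choose $J$ as in Lemma 5.1.

*Step 1: a fixed weight that detects the pole.* Let $\mathcal D=\prod_{j=0}^J(\partial+2j)$ and $\mathcal E_0(z)=\mathcal De^{i\omega z-z^2}$. Moving the line of integration to $\operatorname{Im}z=\pi$ gives
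$$\int_{\mathbb R}\mathcal E_0(x)f(e^x)\,dx=-\frac{\pi i}{\alpha^2}\mathcal E_0(z_0)N(i\alpha)+O(\omega^{J+1}e^{-\pi\omega}).$$
For large $\omega$, we have $|\mathcal E_0(z_0)|\ge c\omega^{J+1}e^{-\pi\omega/2}$. By (2.1), we can fix $\omega$ so that the integral is bounded away from zero on $\Theta$.

Since $f(e^x)\le Ce^{|x|}$, this remains true for $\phi_0=\mathcal D[\chi_0(x/R_0)e^{i\omega x-x^2}]$. Here $\chi_0\in C_c^\infty(-1,1)$ equals one near zero, and $R_0$ is large and fixed. Integration by parts shows that the transform $\Phi_0$ vanishes at $0,-2,\dots,-2J$.

*Step 2: a multiplier that removes the noise.* By Lemma 3.3, there is $r\in(0,a/4)$ such that $v_\varepsilon\ge c$ on $r\le\operatorname{Re}t\le2r$. Let $\chi$ be a smooth function of $\operatorname{Re}t$ with values in $[0,1]$, equal to one for $\operatorname{Re}t\le r$ and to zero for $\operatorname{Re}t\ge2r$. Apply (5.2) with $g=\bar\partial\chi$ and $\varphi=2\ell v_\varepsilon+\log(1+|t|^2)$. The function $G=\chi-w$ is entire, and
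$$\int|G-\chi|^2e^{-2\ell v_\varepsilon}(1+|t|^2)^{-3}\le Ce^{-2c\ell}.$$
The mean value property on discs of radius $1/\ell$ gives
$$\begin{aligned}
|G(t)|&\le C(1+|t|)^3e^{(1-2\varepsilon)\ell(\operatorname{Re}t)_+}&&\text{on }\mathbb C,\\
|G(t)-1|&\le C\ell e^{-c\ell}(1+|t|)^3&&\text{for }\operatorname{Re}t\le0,\\
|G(t)|&\le Ce^{-\gamma_\kappa\ell}=CT^{-1/2}&&\text{on }[a,1/2].
\end{aligned}$$

*Step 3: the final weight.* Put $\Phi(\rho)=\Phi_0(\rho)G(\rho_-+\frac12-\rho)$. By the first bound on $G$ and the Paley–Wiener theorem, $\Phi$ is the transform of a smooth function $\phi$ supported in $[-R_0,R_0+(1-2\varepsilon)\ell]$. The second bound, the rapid decay of $\Phi_0$ on vertical lines, and Plancherel's identity give
$$\|\phi-\phi_0\|_w^2\le C\sum_\pm\int_{\mathbb R}|(\Phi-\Phi_0)(\rho_\pm+\tfrac12+i\tau)|^2d\tau\longrightarrow0 .$$
Thus condition 1 holds. The third bound and the zeros of $\Phi_0$ give condition 2. Finally, $|\int(\phi-\phi_0)f(e^x)\,dx|\le C\|\phi-\phi_0\|_w$, so condition 3 holds with $b_n=c$. ∎

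## 6. The lower bounds via two nearby mixtures

### 6.1 Imitating components outside the Hurst range

When $d\le1/4$, the exponents in Lemma 4.1 lie outside $[0,\delta]$. We show that below the threshold, admissible components can imitate them, aliases included.

For $\alpha_1\in[1/A,A]$ and $|x|\le\pi$, put
$$Z_s(x)=\sum_{j\ne0}\frac{|x+2\pi j|^{-\rho_--s}}{(\alpha_1\Delta)^2+(x+2\pi j)^2}.$$
Let $\mathcal B=L^2(0,\pi/\Delta)\oplus C[-\pi,\pi]$, with the sum of the two norms, and define
$$\mathbf e_s=(e_s,\ \Delta^{s-1/2}Z_s)\in\mathcal B.$$
For a finitely supported measure $\nu$, write $e_\nu=\int e_s\,\nu(ds)$ and $\mathbf e_\nu=\int\mathbf e_s\,\nu(ds)$.

**Lemma 6.1.** *Suppose $d\le1/4$ and $\kappa<\kappa_*$. There are $c>0$ and a compact interval $S\subset(1/2,1/2+\delta)$ of positive length with the following property. For large $n$, every $\alpha_1$ and every $s\in S$, some real finitely supported measure $\nu_s$ on $[0,\delta]$ satisfies*
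$$\|\mathbf e_s-\mathbf e_{\nu_s}\|_{\mathcal B}\le T^{-c},\qquad \|\nu_s\|\le T^{1/2-c}.$$

*Proof.* *Step 1: continuation in $s$.* Fix an integer $R\ge1$. In each term of $Z_s$, expand the denominator as a geometric series in $(\alpha_1\Delta)^2/(x+2\pi j)^2$, keeping the orders $l=0,\dots,R$. The remainder series converges locally uniformly for $\operatorname{Re}s>-R$. The term of order $l$ sums to
$$(-\alpha_1^2\Delta^2)^l(2\pi)^{-w}\Big[\zeta\Big(w,1+\frac x{2\pi}\Big)+\zeta\Big(w,1-\frac x{2\pi}\Big)\Big],\qquad w=\rho_-+s+2l+2 .$$
Here $\zeta$ is the Hurwitz zeta function, whose only singularity is a simple pole at $w=1$.

Put $p_R(s)=\prod_{l=0}^R(s+\rho_-+1+2l)$. Then $p_R(s)Z_s$ is holomorphic for $\operatorname{Re}s>-R$. It is locally bounded there, uniformly in $x$, $n$ and $\alpha_1$. The zeros of $p_R$ are negative.

Write $t=1/2-s$. The map $t\mapsto p_R(s)\mathbf e_s\in\mathcal B$ is holomorphic near $\Omega=\{|t|\le R,\ \operatorname{Re}t\ge-\delta/2\}$. Integrating $|e_s|^2$ separately over $(0,1)$ and $(1,\pi/\Delta)$, we obtain
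$$\|p_R(s)\mathbf e_s\|_{\mathcal B}\le C_R\sqrt\ell\,e^{\ell(\operatorname{Re}t)_+}\quad\text{on }\Omega. \tag{6.1}$$

*Step 2: a subharmonic cost of approximation.* By (3.2), we can choose $\gamma<\gamma'<\gamma_\kappa$. Define a seminorm on $\mathcal B$ by
$$\|y\|_*=\inf_\nu\big\{\|y-\mathbf e_\nu\|_{\mathcal B}+e^{-\gamma'\ell}\|\nu\|\big\}\le\|y\|_{\mathcal B},$$
where $\nu$ ranges over complex finitely supported measures on $[0,\delta]$. Set
$$\psi(t)=\ell^{-1}\log\|p_R(s)\mathbf e_s\|_* .$$
This function is upper semicontinuous. By the Hahn–Banach theorem, $\ell\psi$ is a supremum of logarithms of moduli of holomorphic functions. Hence $\psi$ is subharmonic. By (6.1) and the definition of the seminorm,
$$\psi\le(\operatorname{Re}t)_++o(1)\ \text{ on }\Omega,\qquad \psi\le-\gamma'+o(1)\ \text{ on }[a,1/2],$$
with uniform errors for fixed $R$.

*Step 3: comparison with the potential.* Choose $\varepsilon>0$ so small that $\tilde v=(1+\varepsilon)v-\varepsilon\operatorname{Re}t$ is at least $-\gamma'$ on the slit. The function $\tilde v$ vanishes on the imaginary axis. By Lemma 3.3, it is at least $\operatorname{Re}t-C/R$ on the right semicircle $|t|=R$, with $C$ independent of $R$. The maximum principle in the slit half-disc gives $\psi\le\tilde v+C/R+o(1)$ there.

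On a whole circle $|t|=r<\delta/2$ we therefore have
$$\psi(t)\le Cr^2-\varepsilon(\operatorname{Re}t)_++C/R+o(1).$$
The first two terms have mean $Cr^2-\varepsilon r/\pi$ on this circle. Fix $r$ so that the mean is negative. Their Poisson extension is then at most $-3c_0<0$ on some disc $|t|\le2r_0<r$. Now fix $R$ with $C/R\le c_0$. It follows that $\psi\le-2c_0+o(1)$ on that disc.

On $S=[1/2+r_0,1/2+2r_0]$, the polynomial $p_R$ is bounded away from zero. Hence $\|\mathbf e_s\|_*<e^{-c_0\ell}$ for $s\in S$ and large $n$. Take the real part of a measure that witnesses this inequality. Its approximation error is at most $\Delta^{c_0}$, and its total variation is at most $\Delta^{-\gamma'}=T^{\gamma'/(2\gamma_\kappa)}$. ∎

### 6.2 The two hypotheses

Fix $\alpha_0\in(1/A,A)$. Let $\mu_*$ consist of two positive atoms at $H_-$ and $H_+$, with total mass in $(1/A,A)$. Let $N_*$ be its noise spectrum, and let $q$ be the profile of $(\alpha_0,\mu_*)$.

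**Proposition 6.2.** *Suppose $\kappa<\kappa_*$. For each $\alpha_1\in[1/A,A]$ and large $n$, there is a real finitely supported measure $\nu$ on $[0,\delta]$ such that*
$$\|\nu\|\le T^{1/2-c},\qquad \Big\|\frac{\bar N(e_\nu-q)}{\alpha_1^2+u^2}\Big\|_\Sigma\le C\sqrt T(\log T)^{-\delta/2}.$$
*These bounds are uniform in $\alpha_1$.*

*Proof.* Let $k=\lfloor c_1\log T\rfloor$, where $c_1>0$ is small.

If $d>1/4$, apply Lemma 4.1 to the uniform grid of an interval $S\subset(1/2,\delta)$, and let $\nu$ put mass $c_j$ at $s_j$. Then $\|e_\nu\|_\infty\le\|\nu\|\le e^{Ck}\le T^{1/4}$, and Lemma 3.2 proves the claim.

If $d\le1/4$, apply Lemma 4.1 to the uniform grid of the interval from Lemma 6.1, and put $\nu=\sum_jc_j\nu_{s_j}$. For $s\in S$, the second component of $\mathbf e_s$ is $O(T^{-c})$, because $\min S>1/2$. When $k/\log T$ is small enough, it follows that
$$\|\nu\|\le T^{1/2-c/2},\qquad \|\mathbf e_\nu-(q,0)\|_{\mathcal B}\le Ck^{-\delta/2}+Ce^{Ck}T^{-c}\le Ck^{-\delta/2}. \tag{6.2}$$
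Lemma 3.2 now gives the desired bound with $e_\nu$ replaced by $e_\nu\mathbf 1_{|u|\le\pi/\Delta}$.

It remains to treat $g=\mathbf 1_{|u|>\pi/\Delta}\,\bar Ne_\nu/(\alpha_1^2+u^2)$. On $|u|\le\pi/\Delta$, its periodization is
$$\Delta^{2+\rho_-}\int\Delta^sZ_s(u\Delta)\,\nu(ds),$$
while the periodization of $\bar f$ is at least $c\Delta^{2+\rho_-}$. The supremum of the modulus of their ratio bounds the operator norm of the whitened matrix. Since $n=T/\Delta$, (6.2) gives
$$\|g\|_\Sigma\le C\sqrt n\,\Big\|\int\Delta^sZ_s\,\nu(ds)\Big\|_\infty\le C\sqrt T\,k^{-\delta/2}.\qquad∎$$

*Proof of Theorem 2.1.* The upper bounds are Propositions 5.2 and 5.3.

Suppose $\kappa<\kappa_*$. For a small constant $\eta_0>0$, put
$$\eta=\eta_0(\log T)^{\delta/2}T^{-1/2},\qquad \alpha_1^2=\alpha_0^2+\eta .$$
Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition of the measure from Proposition 6.2, and define
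$$f_0=\frac{N_*+\eta\bar Ne_{\nu^-}}{\alpha_0^2+u^2},\qquad f_1=\frac{N_*+\eta\bar Ne_{\nu^+}}{\alpha_1^2+u^2}.$$
Each hypothesis adds to $\mu_*$ a positive measure of mass $O(\eta\|\nu\|)=o(1)$. Thus both belong to $\Theta$, and $f_0\ge c\bar f$. Moreover,
$$f_1-f_0=\eta\,\frac{\bar N(e_\nu-q)}{\alpha_1^2+u^2}-\eta^2\frac{\bar Ne_{\nu^-}}{(\alpha_0^2+u^2)(\alpha_1^2+u^2)}.$$
Proposition 6.2 and Lemma 3.2 give
$$\|f_1-f_0\|_\Sigma\le C\eta_0+C\eta^2\sqrt T\|\nu\|=C\eta_0+o(1).$$
Let $x_j$ be the eigenvalues of $\Sigma[f_0]^{-1/2}\Sigma[f_1-f_0]\Sigma[f_0]^{-1/2}$. Since $\Sigma[f_0]\ge c\Sigma[\bar f]$, we have $\sum_jx_j^2\le1/4$ for small $\eta_0$ and large $n$. The Kullback–Leibler divergence of the two laws is therefore
$$\frac12\sum_j\big(x_j-\log(1+x_j)\big)\le\frac12\sum_jx_j^2\le\frac18 .$$
Pinsker's inequality and Le Cam's two-point bound [14, Chapter 2] give
$$\mathcal R_n\ge c(\alpha_1-\alpha_0)^2\ge c(\log T)^\delta/T.$$

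For arbitrary $\kappa$, repeat the argument with $\nu=0$ and $\eta=\eta_0T^{-1/2}$, using only Lemma 3.2. This gives $\mathcal R_n\ge c/T$. ∎

For $d>1/4$, the hypotheses and the divergence bound do not depend on the observation times in $[0,T]$. The divergence of the path laws is the supremum of the finite-dimensional divergences. The lower bound thus also holds for the continuous record, which completes the proof of Remark 2.3.

## 7. Concluding summary

With $k$ unknown supercritical components, the drift retains information of order $k^{1-2H_+}$. Imitating the drift to this accuracy takes total variance at most exponential in $k$, so about $\log T$ components can be hidden in a sample. The contour estimator shows that no larger mixture does more harm. When the Hurst range is shorter than $1/4$, high frequencies remove the loss above the mesh exponent $\kappa_*$ and fail to remove it below.

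The single exponent $\kappa=\kappa_*<1$ remains open: there we have only $c/T\le\mathcal R_n\le C(\log T)^{2d}/T$. We have not optimized the constants, and both estimators use the endpoints $H_\pm$. The special-function identities used above can be found in [8].
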